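\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\MS}{\mathcal S}
\newcommand{\C}{\mathcal C}
\newcommand{\EF}{\mathrm{MP}^{\mathrm{EF}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{On the strength of branching on the artificial variables of recursive McCormick relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended flower relaxation of a binary polynomial optimization problem implies every recursive McCormick relaxation. We determine how much of this dominance survives in branch-and-bound when one may branch on the artificial McCormick variables. In degree $r\ge 3$, matching a McCormick tree with $L$ leaves by branching on original variables over the extended flower relaxation can take $(r-1)^{L-1}$ leaves, and this is tight within a factor of two. Split disjunctions in $r-1$ original variables reduce the overhead to a factor linear in the dimension, while for fixed $r$ it remains exponential with $r-2$ variables. Moreover, we give cubic problems in $O(n^2)$ variables with McCormick trees of at most $n+1$ leaves, for which branching on original variables over any linear relaxation that is independent of the objective needs $2^{\Omega(n)}$ inequalities or $2^{\Omega(n)}$ leaves in the worst case.
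\end{abstract}

\section{Branch-and-bound for binary polynomial optimization}

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes each and together cover $V$, and let $c\in\R^{V\cup E}$. The associated binary polynomial optimization problem is
\begin{equation}\label{BP}\tag{BP}
f^*=\max\Big\{f(z)=\sum_{v\in V}c_vz_v+\sum_{e\in E}c_e\prod_{v\in e}z_v:\ z\in\{0,1\}^V\Big\}.
\end{equation}
Its \emph{degree} $r$ is the largest cardinality of an edge, and we assume $r\ge3$. With one variable for each monomial, Problem~\eqref{BP} becomes the maximization of $c^\top z$ over the multilinear set
\[
\MS_G=\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v,\ \forall e\in E\Big\}.
\]
We call all $d=|V|+|E|$ coordinates of this set \emph{original variables}. We identify a node with the singleton containing it, and we write $[n]=\{1,\dots,n\}$.

Khajavirad~\cite{Kha} proved that the artificial variables of a recursive McCormick relaxation are unnecessary for bounding: the extended flower relaxation, which uses only original variables, is always at least as tight. Artificial variables have a second use, however. A solver can branch on them, as factorable programming solvers do (see for example~\cite{Bel}). In this paper we ask whether the comparison of~\cite{Kha} extends from bounds to branch-and-bound trees, and what it takes to make it extend.

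\subsection{Recursive McCormick relaxations and flower inequalities}

A \emph{recursive McCormick relaxation} (RMC) splits each edge into two disjoint nonempty parts, and goes on splitting the parts until only nodes remain. A set that occurs several times is always split in the same way. The parts that are neither nodes nor edges form the set $\bar E$ of \emph{artificial edges}. Each of them has at most $r-1$ nodes and receives an \emph{artificial variable}. For every $e\in E\cup\bar E$, with parts $p$ and $q$, the RMC contains the McCormick inequalities~\cite{McC}
\begin{equation}\label{mc}
z_e\ge0,\qquad z_e\le z_p,\qquad z_e\le z_q,\qquad z_e\ge z_p+z_q-1 .
\end{equation}
By induction on $|e|$, these imply
\begin{equation}\label{std}
0\le z_e\le z_v\le1\quad \forall v\in e,\qquad z_e\ge1-\sum_{v\in e}(1-z_v),
\end{equation}
for all $e\in E\cup\bar E$. Inequalities~\eqref{std} for $e\in E$ form the \emph{standard linearization}. It is shown in~\cite{Kha} that an RMC projects onto the standard linearization precisely when it is \emph{non-overlapping}, that is, when no member of $E\cup\bar E$ occurs in the decompositions of two different edges. Raghunathan et al.~\cite{Rag} study how to choose RMCs that are small or give good bounds.

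\paragraph{The extended flower relaxation.}
Flower inequalities were introduced by Del Pia and Khajavirad~\cite{DK18} and extended in~\cite{Kha}. We write them in the form used by Schutte and Walter~\cite{SW}. A \emph{cover} of a nonempty set $A\subseteq V$ is a family $\C\subseteq V\cup E$ whose union contains $A$. The \emph{extended flower relaxation} $\EF_G$ consists of the points $z\in[0,1]^{V\cup E}$ such that
\begin{equation}\label{fl}
1-z_p\le\sum_{q\in\C}(1-z_q),\qquad\text{for all $p\in V\cup E$ and all covers $\C$ of $p$}.
\end{equation}
This system consists of the standard linearization, the extended flower inequalities, and inequalities implied by them (see Remark~1 in~\cite{Kha}). Inclusion-wise minimal covers suffice, so $\EF_G$ is defined by inequalities with at most $r+1$ variables each.

The main result of~\cite{Kha} is that $\EF_G$ lies in the projection of every RMC. In~\cite{SW}, the authors show that $\EF_G$ equals the intersection of these projections. A still stronger relaxation, of polynomial size for fixed $r$, is the complete edge relaxation of~\cite{DK25}.

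\subsection{Branch-and-bound trees}

By a \emph{tree} we mean a finite rooted binary tree in which each internal vertex carries a disjunction
\[
\pi^\top z\le\pi_0\quad\text{or}\quad\pi^\top z\ge\pi_0+1,
\]
with $\pi$ and $\pi_0$ integral, and each of its two children receives one of the two inequalities. For a leaf $\lambda$, let $H_\lambda$ be the set of points satisfying all inequalities on the path to $\lambda$. The tree \emph{proves the bound $U$ over a relaxation $P$} if $c^\top z\le U$ holds on $P\cap H_\lambda$ for every leaf $\lambda$. Our lower bounds for linear relaxations allow $U=f^*+\delta$ with a tolerance $\delta\ge0$. The choice $\delta=1$ covers solvers that prune using the integrality of the objective. We compare three kinds of trees:
\begin{itemize}
\item An \emph{RMC tree} uses an RMC as its relaxation, and disjunctions $z_p\le0$ or $z_p\ge1$ with $p\in V\cup E\cup\bar E$.
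\item An \emph{original tree} uses disjunctions $z_p\le0$ or $z_p\ge1$ with $p\in V\cup E$.
\item A \emph{$k$-sparse tree} uses arbitrary disjunctions that involve only original variables, at most $k$ at a time.
\end{itemize}

All small RMC trees in this paper have the same shape. Given artificial edges $A_1,\dots,A_n$, the \emph{chain} on $A_1,\dots,A_n$ branches on $z_{A_1}$, then on $z_{A_2}$ in the branch $z_{A_1}\le0$, and so on. It has $n+1$ leaves. Put $W_i=\sum_{v\in A_i}(1-z_v)$. By~\eqref{std}, each point of the RMC that lies in a leaf of the chain satisfies
\begin{equation}\label{chain}
W_i=0\ \text{ for some } i,\qquad\text{or}\qquad W_i\ge1\ \text{ for all } i.
\end{equation}
In concrete instances we use the same symbol for a node and its variable.

\begin{example}\label{ex1}
Let $f=\sum_{i}(a_i+b_i)-\sum_{i<j}a_ib_ia_jb_j$, with indices in $[n]$ and $n\ge2$, and take the RMC with artificial edges $A_i=\{a_i,b_i\}$. If $W_i=0$, then $z_{A_i\cup A_j}\ge a_j+b_j-1$ for all $j\ne i$, so the linearized objective is at most $n+1$. If all $W_i\ge1$, it is at most $n$. Hence the chain proves the optimal value $n+1$. Its branch $z_{A_i}\le0$ keeps the assignments $(a_i,b_i)=(1,0)$ and $(0,1)$ in one subproblem, whereas branching on $a_i$ or $b_i$ separates them.
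\end{example}

\paragraph{Earlier work.}
For general integer programs, it has been known since Jeroslow's example~\cite{Jer} that richer disjunctions can shorten trees exponentially. Basu et al.~\cite{BCDJ} study the role of sparsity, and Dey et al.~\cite{DDMS} obtain small trees by branching on the added variables of an extended formulation due to Bodur et al.~\cite{BDG}. The closest analogue of our question is in proof complexity. There, branching on products corresponds to tree-like resolution with bounded conjunctions, whose levels were separated exponentially by Esteban et al.~\cite{EGM}. In that setting a leaf is closed by a falsified clause, while we allow it to be closed by a strong relaxation. Cornu\'ejols and Dubey~\cite{CD} compare trees with lift-and-project relaxations, and~\cite{FMPTW,BFPS} give lower bounds for arbitrary linear relaxations without branching. We know of no earlier worst-case comparison between RMC trees and trees in the original variables.

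\paragraph{Our results.}
The following statements hold for every degree $r\ge3$, except the last, which concerns $r=3$.
\begin{itemize}
\item[(i)] An RMC tree with $L$ leaves can be replaced by an original tree over $\EF_G$ with fewer than $2(r-1)^{L-1}$ leaves. For every $L\ge2$ there are instances that need $(r-1)^{L-1}$ leaves (Propositions~\ref{p:up} and~\ref{p:low}).
\item[(ii)] The exact sparsity that removes this loss is $r-1$. Over $\EF_G$, an $(r-1)$-sparse tree with at most $(d+1)L$ leaves always suffices. For fixed $r$, all $(r-2)$-sparse trees may need $2^{\Omega(L)}$ leaves on instances with $d=O(L^2)$, even if every locally valid cut with at most $L/4$ variables is available (Propositions~\ref{p:sparseup} and~\ref{p:sparselow}).
\item[(iii)] For original trees, no small linear relaxation removes the loss. We give a hypergraph with $d=O(n^2)$ and a family of cubic objectives, each solved with at most $n+1$ leaves by one fixed non-overlapping RMC. Every linear relaxation that is independent of the objective has $2^{\Omega(n)}$ inequalities, or needs an original tree with $2^{\Omega(n)}$ leaves for some objective in the family (Proposition~\ref{p:lp}). Exact sum-of-squares certificates of degree $o(\sqrt n)$ also need $2^{\Omega(n)}$ leaves (Proposition~\ref{p:sos}).
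\end{itemize}
These statements concern the smallest trees of each kind. We do not analyze particular branching rules.

\section{A comparison of branch-and-bound trees}

Our upper bounds rely on an explicit form of the inclusion proved in~\cite{Kha}. For $z\in\EF_G$ and $A\in V\cup E\cup\bar E$, define
\begin{equation}\label{lift}
\hat z_A=1-\min\Big\{\sum_{q\in\C}(1-z_q):\ \C\text{ is a cover of }A\Big\}.
\end{equation}

\begin{lemma}\label{l:lift}
For every RMC and every $z\in\EF_G$, the point $\hat z$ satisfies the RMC and agrees with $z$ on the original variables.
\end{lemma}

\begin{proof}
For $p\in V\cup E$, inequalities~\eqref{fl} show that the cover $\{p\}$ attains the minimum in~\eqref{lift}, so $\hat z_p=z_p$. Let $e\in E\cup\bar E$ have parts $p,q$. Some edge $e'\in E$ contains $e$, so $\hat z_e\ge z_{e'}\ge0$. Every cover of $e$ covers $p$ and $q$, so $\hat z_e\le\hat z_p$ and $\hat z_e\le\hat z_q$. The union of a cover of $p$ and a cover of $q$ covers $e$, so $1-\hat z_e\le(1-\hat z_p)+(1-\hat z_q)$. These are inequalities~\eqref{mc}.
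\end{proof}

\subsection{Artificial variables versus original variables}

A branching on a product can be imitated by branching on its factors one at a time. We first count the cost of doing so, and then show that in the worst case nothing substantially better is possible. From now on we write $m=r-1$.

\begin{proposition}\label{p:up}
If an RMC tree with $L$ leaves proves the bound $U$, then some original tree with fewer than $2(r-1)^{L-1}$ leaves proves $U$ over $\EF_G$.
\end{proposition}

\begin{proof}
We convert the tree recursively. Let $T_0$ and $T_1$ be the converted subtrees of the branches $z_p\le0$ and $z_p\ge1$ at the root. If $p\in V\cup E$, keep the root. If $p=\{v_1,\dots,v_k\}\in\bar E$, branch on $z_{v_1},\dots,z_{v_k}$ in turn, continuing in the branch $z_{v_j}\ge1$. Attach a copy of $T_0$ to each of the $k\le m$ branches $z_{v_j}\le0$, and attach $T_1$ to the remaining branch.

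Each leaf $\lambda'$ of the new tree is a copy of a leaf $\lambda$ of the old one. If $z\in\EF_G\cap H_{\lambda'}$, then $\hat z$ satisfies the RMC by Lemma~\ref{l:lift}, and $\hat z\in H_\lambda$ by~\eqref{std}. Hence $c^\top z\le U$.

Let $\tau(L)=1+m+\dots+m^{L-1}$. For $L_0,L_1\ge1$ we have
\[
m\,\tau(L_0)+\tau(L_1)=\tau(L_0+1)+\sum_{j=1}^{L_1-1}m^j\le\tau(L_0+L_1).
\]
By induction, the new tree has at most $\tau(L)$ leaves, and $\tau(L)<2m^{L-1}$ because $m\ge2$.
\end{proof}

\begin{proposition}\label{p:low}
For all $r\ge3$ and $n\ge1$ there is an instance of degree $r$ with $3(r-1)n$ nodes such that an RMC tree with $n+1$ leaves proves $f^*$, while for every $\delta\ge0$, every original tree that proves $f^*+\delta$ over $\EF_G$ has at least $(r-1)^{n-2\delta}$ leaves.
\end{proposition}

\begin{proof}
Let $f$ be the sum of $n$ copies, on disjoint sets of nodes, of the polynomial
\[
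g=\sum_{\alpha=1}^mx_\alpha+nh,\qquad\text{where}\quad
h=\sum_{\beta=1}^m(s_\beta+t_\beta-s_\beta t_\beta)-\prod_{\beta=1}^ms_\beta-\sum_{\beta=1}^mt_\beta\prod_{\alpha=1}^mx_\alpha .
\]
Let $A_i$ be the set $\{x_1,\dots,x_m\}$ of the $i$th copy, and take an RMC that splits each edge $A_i\cup\{t_\beta\}$ into $A_i$ and $t_\beta$. Put $g^*=m-1+nm$.

Consider the linearized $g$ and $h$ of the $i$th copy. By~\eqref{std} we have $h\le m$, and hence $g\le g^*+1-W_i$. If $W_i=0$, then $z_{A_i\cup\{t_\beta\}}\ge t_\beta$ for all $\beta$. Together with $z_{\{s_1,\dots,s_m\}}\ge\sum_\beta s_\beta-m+1$, this gives $h\le m-1$ and $g\le g^*+1-n$. In both cases of~\eqref{chain}, the sum over all copies is therefore at most $ng^*$. So the chain on $A_1,\dots,A_n$ proves $ng^*$.

For $\alpha\in[m]$, let $z^\alpha$ be the binary point of one copy with $(x_\alpha,s_\alpha,t_\alpha)=(0,0,1)$ and $(x_\beta,s_\beta,t_\beta)=(1,1,0)$ for $\beta\ne\alpha$. All its edge variables vanish and its value is $g^*$. Choosing one such point in each copy, we obtain $m^n$ points of value $ng^*$. In particular, $f^*=ng^*$.

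For $\alpha\ne\beta$, the points $z^\alpha$ and $z^\beta$ differ in exactly six coordinates. Let $z^{\alpha\beta}$ agree with both elsewhere, and on these six set
\[
x_\alpha=x_\beta=\tfrac34,\qquad s_\alpha=s_\beta=t_\alpha=t_\beta=\tfrac12 .
\]
This point has value $g^*+\frac12$. Like $z^\alpha$, it satisfies $z_e=0$ and $\sum_{v\in e}(1-z_v)\ge1$ for every edge $e$ of its copy. Any point of $[0,1]^{V\cup E}$ with these two properties for all $e\in E$ lies in $\EF_G$. Indeed, the right-hand side of~\eqref{fl} is at least one if $\C$ contains an edge, and otherwise $\C$ contains all nodes of $p$.

Now take an original tree that proves $f^*+\delta$, and a leaf $\lambda$ containing a nonempty subset $F$ of our $m^n$ optimal points. Let $I$ be the set of copies on which the points of $F$ do not all agree. In each copy in $I$, pick two different points $z^\alpha,z^\beta$ that occur in $F$ and use $z^{\alpha\beta}$. In every other copy, use the common point. The resulting point lies in $\EF_G$. It also lies in $H_\lambda$, because every variable branched on above $\lambda$ is constant on $F$ and keeps that value. Its objective value is $f^*+|I|/2$. Hence $|I|\le2\delta$ and $|F|\le m^{2\delta}$, so the tree has at least $m^{n-2\delta}$ leaves.
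\end{proof}

\subsection{Artificial variables versus sparse disjunctions}

We next allow disjunctions in several original variables. With $r-1$ of them, the result of~\cite{Kha} does extend to trees, up to a factor $d+1$.

\begin{proposition}\label{p:sparseup}
If an RMC tree with $L$ leaves proves the bound $U$, then some $(r-1)$-sparse tree with at most $(d+1)L$ leaves proves $U$ over $\EF_G$.
\end{proposition}

\begin{proof}
With a minimal cover $\C$ of an artificial edge $A$ we associate the disjunction
\begin{equation}\label{disj}
\sum_{q\in\C}z_q\le|\C|-1\qquad\text{or}\qquad\sum_{q\in\C}z_q\ge|\C| .
\end{equation}
It has $|\C|\le|A|\le r-1$ variables. First replace each branching on an artificial variable $z_A$ by~\eqref{disj} for the cover of $A$ by its nodes, with the left inequality taking the place of $z_A\le0$.

Let $\lambda$ be an old leaf and $\lambda'$ the corresponding new one. Let $Z$ be the set of artificial edges $A$ for which $z_A\le0$ appears on the path to $\lambda$, and let $\Gamma$ be the set of all minimal covers of members of $Z$. Consider the convex set
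\[
K=\{z\in\EF_G\cap H_{\lambda'}:\ c^\top z>U\}.
\]
No $z\in K$ satisfies the left inequality of~\eqref{disj} for all $\C\in\Gamma$. Otherwise~\eqref{lift} would give $\hat z_A\le0$ for all $A\in Z$, and $\hat z$ would satisfy the other inequalities of $H_\lambda$ by Lemma~\ref{l:lift} and~\eqref{std}. Then $\hat z$ would be a point of the RMC in $H_\lambda$ with value greater than $U$.

By Helly's theorem in $\R^d$, at most $d+1$ sets among $K$ and these half-spaces already have empty intersection. One of them is $K$, since all the half-spaces contain the origin. At $\lambda'$, branch successively on the at most $d$ corresponding disjunctions, always continuing in the left branch. The last left branch contains no point of $K$. In a right branch, for a cover $\C$ of $A\in Z$, every point of $\EF_G$ has $z_q=1$ for all $q\in\C$, and hence $z_v=1$ for all $v\in A$. This contradicts the inequality $\sum_{v\in A}z_v\le|A|-1$ of $H_{\lambda'}$, so the branch is empty. Thus each old leaf gives rise to at most $d+1$ leaves, all with bound at most $U$.
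\end{proof}

\begin{remark}
Since $\hat z$ agrees with $z$ on the original variables, Propositions~\ref{p:up} and~\ref{p:sparseup} remain true when the same linear constraints in these variables are added to both relaxations. They therefore apply to the constrained problems considered in~\cite{Kha}.
\end{remark}

With one variable fewer, the overhead is exponential again, and sparse cutting planes do not reduce it. We say that a tree in the original variables \emph{proves $U$ with $D$-sparse cuts} if, for every leaf $\lambda$, the inequality $c^\top z\le U$ is implied by the linear inequalities that have at most $D$ variables and are valid for $\MS_G\cap H_\lambda$. For an $(r-2)$-sparse tree and $D\ge r+1$, these include the branching inequalities and a description of $\EF_G$. They also include every valid cut with at most $D$ variables that could be added on the path to $\lambda$.

The remaining lower bounds use the following estimate to show that a chain solves the instance.

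\begin{lemma}\label{l:clique}
Let $I$ be a nonempty finite set. Let $W_i\ge0$, $i\in I$, satisfy~\eqref{chain}, and let $R_{ij}\le\min\{1,W_i+W_j\}$ for every two-element subset $\{i,j\}$ of $I$. Then
\[
\sum_{\{i,j\}\subseteq I}R_{ij}-\sum_{i\in I}W_i\le\binom{|I|-1}{2}.
\]
\end{lemma}

\begin{proof}
If $W_i=0$, then $R_{ij}\le W_j$ for all $j\ne i$, and each of the other $\binom{|I|-1}{2}$ pairs contributes at most one. If all $W_i\ge1$, the left-hand side is at most $\binom{|I|}{2}-|I|=\binom{|I|-1}{2}-1$.
\end{proof}

\begin{proposition}\label{p:sparselow}
For all $r\ge3$ and $n\ge2$ there is an instance of degree $r$, with $d=O(n^2+rn)$ and coefficients $\pm1$, such that an RMC tree with $n+1$ leaves proves $f^*$ and the following holds. For every $\delta\ge0$ and every integer $D\ge r+1$, an $(r-2)$-sparse tree that proves $f^*+\delta$ with $D$-sparse cuts has at least
\[
2^{\,(n-(1+\delta)D)/(2r-4)}
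\]
leaves. In particular, this bound with $D=r+1$ holds for $(r-2)$-sparse trees over $\EF_G$.
\end{proposition}

The instance encodes the stable sets of a complete graph whose edges are subdivided twice, as in~\cite{Pol}, with each original vertex replaced by a product of $r-1$ variables. The proof combines a halving argument in the style of~\cite{PI} with an analogue of the usual fractional point that violates a clique inequality~\cite{Lau}.

\begin{proof}
The nodes are the elements of $n$ disjoint sets $A_1,\dots,A_n$ of cardinality $m$, together with a node $u_{ij}$ for each ordered pair of distinct $i,j\in[n]$. Let
\[
f=\sum_{i}\sum_{x\in A_i}x+\sum_{i<j}(u_{ij}+u_{ji}-u_{ij}u_{ji})-\sum_{i\ne j}u_{ij}\prod_{x\in A_i}x .
\]
Take an RMC that splits each edge $A_i\cup\{u_{ij}\}$ into $A_i$ and $u_{ij}$, and put
\[
R_{ij}=u_{ij}+u_{ji}-z_{\{u_{ij},u_{ji}\}}-z_{A_i\cup\{u_{ij}\}}-z_{A_j\cup\{u_{ji}\}} .
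\]
Then $c^\top z=nm-\sum_iW_i+\sum_{i<j}R_{ij}$. Inequalities~\eqref{std} give $R_{ij}\le1$. They also give $z_{A_i\cup\{u_{ij}\}}\ge u_{ij}-W_i$, and hence $R_{ij}\le W_i+W_j$. By Lemma~\ref{l:clique}, the chain on $A_1,\dots,A_n$ proves $nm+\binom{n-1}{2}$.

Call a point of $\MS_G$ \emph{basic} if exactly one node of each $A_i$ is zero and $u_{ij}+u_{ji}=1$ for all $i\ne j$. At a basic point all edge variables vanish and the objective value is $nm+\binom{n-1}{2}-1$. For a basic point $z$ and $i\in[n]$, let $z^{i}$ be obtained from $z$ by setting all nodes of $A_i$ to one and $(u_{ij},u_{ji})=(0,1)$ for all $j\ne i$. All monomials of degree at least two still vanish, so $z^i\in\MS_G$, and the objective value rises by one. Thus $f^*=nm+\binom{n-1}{2}$.

\emph{Choosing a leaf.} Consider an $(r-2)$-sparse tree with $N$ leaves. For $F\subseteq[n]$ and a basic point $z$, let $B(F,z)$ be the set of basic points that agree with $z$ on $A_i$ for $i\in F$ and on $u_{ij}$ for $i,j\in F$. We walk down the tree, maintaining a pair $(F,z)$ such that all points of $B(F,z)$ reach the current vertex. At the root, $F=\emptyset$.

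If all points of $B(F,z)$ go to the same child, move there. Otherwise move to a child with at most half of the leaves below the current vertex, and replace $z$ by a point of $B(F,z)$ that goes to this child. Add to $F$ the indices of the node variables in the disjunction, namely $i$ for a node of $A_i$, and both $i$ and $j$ for $u_{ij}$. The new set $B(F,z)$ is contained in the old one, and all variables of the disjunction are constant on it, so the invariant is preserved. The second case occurs at most $\log_2N$ times. We end at a leaf $\lambda$ with
\begin{equation}\label{Fsize}
B(F,z)\subseteq H_\lambda,\qquad |F|\le2(r-2)\log_2N .
\end{equation}

\emph{The leaf contains $z^i$ for each $i\notin F$.} An inequality on the path to $\lambda$ has at most $m-1$ variables, so it omits some node of $A_i$. Setting this node to zero in $z^i$ yields a point of $B(F,z)$, which satisfies the inequality. Hence $z^i$ satisfies it too.

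\emph{A fractional point.} The vector $z^i-z$ is supported on one node of $A_i$ and on the pairs $\{u_{ij},u_{ji}\}$ for which $u_{ij}=1$ in $z$. These supports are disjoint for different $i$. Define
\[
\tilde z=z+\frac1D\sum_{i\notin F}(z^i-z).
\]
Take an inequality with at most $D$ variables that is valid for $\MS_G\cap H_\lambda$. Let $I$ be the set of $i\notin F$ such that the support of $z^i-z$ contains one of its variables. Then $|I|\le D$, and on the variables of the inequality $\tilde z$ agrees with
\[
\Big(1-\frac{|I|}{D}\Big)z+\frac1D\sum_{i\in I}z^i ,
\]
a convex combination of points of $\MS_G\cap H_\lambda$. So $\tilde z$ satisfies every such inequality. Its objective value is $f^*-1+(n-|F|)/D$. If the tree proves $f^*+\delta$, then $|F|\ge n-(1+\delta)D$, and~\eqref{Fsize} gives the result.
\end{proof}

\subsection{Artificial variables versus stronger relaxations}

One could hope to keep ordinary variable branching and replace $\EF_G$ by a better relaxation, possibly with dense inequalities and additional continuous variables. We now show that, already for cubic problems, such a linear relaxation would need exponential size.

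Let $G_n$ be the hypergraph with nodes $a_i$, $b_i$ and $u_{ij}$ for $i,j\in[n]$, where $i=j$ is now allowed. Its edges are $\{a_i,b_j,u_{ij}\}$ for all $i,j$, and $\{u_{ij},u_{ji}\}$ for $i<j$. For nonempty $I\subseteq[n]$, let
\[
f_I=\sum_{i\in I}(a_i+b_i)+\sum_{i,j\in I,\ i\ne j}u_{ij}-\sum_{i<j}u_{ij}u_{ji}-\sum_{i,j}a_ib_ju_{ij},
\]
with optimal value $f_I^*$. Only the linear part depends on $I$. We use the RMC whose artificial edges are the sets $\{a_i,b_j\}$. It is non-overlapping, so at the root it is no stronger than the standard linearization.

A \emph{linear relaxation} of $\MS_G$ is any polyhedron, in the original variables and any number of further variables, whose projection contains $\MS_G$. Its \emph{size} is the number of inequalities describing it. Equations are not counted.

\begin{proposition}\label{p:lp}
For every nonempty $I\subseteq[n]$, an RMC tree with $|I|+1$ leaves proves $f_I^*$. On the other hand, for every $\delta\ge0$ there is $\gamma>0$ such that the following holds for all sufficiently large $n\equiv3\pmod 4$. For every linear relaxation $P$ of $\MS_{G_n}$ of size at most $2^{\gamma n}$, there is a set $I$ such that every original tree that proves $f_I^*+\delta$ for the objective $f_I$ over $P$ has more than $2^{\gamma n}$ leaves.
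\end{proposition}

Proposition~\ref{p:lp} applies to the extended flower relaxation, to the complete edge relaxation, and to level $o(n/\log n)$ of the reformulation-linearization technique~\cite{SA}. The set $I$ must be allowed to depend on $P$, since a single added inequality settles any one objective. By Proposition~\ref{p:up}, the bound on the number of leaves is optimal up to the value of $\gamma$.

We prepare the proof with a family of feasible points. A \emph{state} of index $i$ is a value of $(a_i,b_i)$ in $\Sigma=\{10,01,11\}$. For $\sigma\in\Sigma^n$, let $z(\sigma)\in\MS_{G_n}$ be the point with these states and with
\begin{equation}\label{points}
u_{ii}=0,\qquad u_{ij}=1-a_ib_j,\qquad u_{ji}=a_ib_j(1-a_jb_i)\qquad(i<j).
\end{equation}
All edge variables vanish at $z(\sigma)$. Moreover, for $i\ne j$ the sum $u_{ij}+u_{ji}$ is zero if $\sigma_i=\sigma_j=11$, and one otherwise. If exactly $t$ indices of $I$ have state $11$, the value of $f_I$ at $z(\sigma)$ is therefore
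\begin{equation}\label{slack}
|I|+t+\binom{|I|}{2}-\binom t2\;=\;2|I|+\binom{|I|-1}{2}-\frac{(t-1)(t-2)}{2}.
\end{equation}
The next lemma says that, on these points, no original variable tests for the state $11$ without also distinguishing $10$ from $01$.

\begin{lemma}\label{l:mask}
Let $\rho$ assign states to some of the indices, and let $p$ be a node or an edge of $G_n$. If $z_p(\sigma)$ is not constant over the extensions $\sigma\in\Sigma^n$ of $\rho$, then it takes both values on extensions in which every unassigned index has state $10$ or $01$.
\end{lemma}

\begin{proof}
Edge variables and the $u_{ii}$ are constant, and the statement is clear for $a_i$ and $b_i$. Let $i<j$, and let $\varphi$ be $1-u_{ij}$ or $u_{ji}$. By~\eqref{points}, $\varphi$ depends only on $\sigma_i$ and $\sigma_j$, and $0\le\varphi\le a_ib_j$, with $\varphi=a_ib_j$ unless $\sigma_i=\sigma_j=11$. If $\varphi$ is not constant, then at least one of $i,j$ is unassigned, and $\rho$ sets neither $a_i$ nor $b_j$ to zero. Give $i$ the state $10$ if it is unassigned, and give $j$ the state $01$ if it is unassigned. Then $\varphi=1$. The opposite choices give $a_ib_j=0$ and hence $\varphi=0$.
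\end{proof}

An original tree can be traversed by a \emph{reading procedure} that inspects $\sigma$ only when necessary. The procedure keeps the partial assignment $\rho$ of the states read so far. At a vertex that branches on $z_p$, it moves on directly if $z_p$ is constant over the extensions of $\rho$. Otherwise it performs a \emph{reading step}: it reads the at most two unknown states on which $z_p$ depends, and then moves on. The procedure ends with a \emph{final assignment} $\rho$. All extensions $\sigma$ of $\rho$ produce the same run, so their points $z(\sigma)$ lie in the same leaf.

We will show that a small tree usually reads few states. This yields a small nonnegative factorization in the sense of Yannakakis~\cite{Yan}, which is ruled out by Razborov's corruption lemma~\cite{Raz}. We use the following consequence of the version of that lemma due to Braun, Fiorini, Pokutta and Steurer.

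\begin{lemma}[\cite{BFPS}]\label{l:raz}
For every $\varepsilon\in(0,1)$ there is $\kappa>0$ such that the following holds for all sufficiently large $n=4\ell-1$. For $t\in\{0,1\}$, let $\mathcal D_t$ be the set of pairs $(I,J)$ of $\ell$-element subsets of $[n]$ with $|I\cap J|=t$, and let $\Ex_t$ denote the average over $\mathcal D_t$. If $X(I,J)=\phi(I)\psi(J)$ with $\phi,\psi\ge0$, then
\[
(1-\varepsilon)\,\Ex_0X-\Ex_1X\le2^{-\kappa n}\max_{\mathcal D_0\cup\mathcal D_1}X .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:lp}]
Consider the chain on the artificial edges $\{a_i,b_i\}$, $i\in I$, so that $W_i=2-a_i-b_i$. For distinct $i,j\in I$ put
\[
R_{ij}=u_{ij}+u_{ji}-z_{\{u_{ij},u_{ji}\}}-z_{\{a_i,b_j,u_{ij}\}}-z_{\{a_j,b_i,u_{ji}\}} .
\]
By~\eqref{std}, we have $R_{ij}\le\min\{1,W_i+W_j\}$, and the linearized objective is at most $2|I|-\sum_{i\in I}W_i+\sum_{\{i,j\}\subseteq I}R_{ij}$. By Lemma~\ref{l:clique}, the chain proves $2|I|+\binom{|I|-1}{2}$. By~\eqref{slack} with $t=1$, this number is $f_I^*$.

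For the lower bound, let $\varepsilon=1/(4+4\delta)$ and take $\kappa$ from Lemma~\ref{l:raz}. Choose $\beta\in(0,\frac18]$ so small that $\sum_{j\le2\beta n}\binom nj3^j\le2^{\kappa n/2}$ for all $n$. Then choose $\gamma>0$ smaller than both $\kappa/2$ and $\beta\log_2\frac{16}{15}$. Let $n=4\ell-1$ be large and put $k=\lfloor\beta n\rfloor$, so that $2k\le\ell$. Suppose, for a contradiction, that $P$ has size $s\le2^{\gamma n}$, and that for every $\ell$-element set $I$ some original tree $T_I$ with at most $2^{\gamma n}$ leaves proves $f_I^*+\delta$ over $P$.

\emph{Step 1: few states are read.} For $J\subseteq[n]$ and $\omega\in\{10,01\}^n$, let $\sigma(J,\omega)$ have state $11$ on $J$ and agree with $\omega$ elsewhere. Fix $I$. Choose $J$ uniformly among the $\ell$-element subsets of $[n]\setminus I$, choose $\omega$ uniformly and independently, and run the reading procedure of $T_I$ on $\sigma(J,\omega)$.

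The set $[n]\setminus I$ has $3\ell-1$ elements. Given the states of at most $\ell-1$ indices, any other index thus lies in $J$ with probability at most $\frac12$, and has each of the states $10$ and $01$ with probability at least $\frac14$. By Lemma~\ref{l:mask}, in each of the first $k$ reading steps, each child is entered with conditional probability at least $\frac1{16}$, and hence at most $\frac{15}{16}$.

Let $N_0$ be the number of leaves of $T_I$. Let $N_j$ be the number of leaves of the subtree entered in the $j$th reading step, with $N_j=0$ if there is no such step. The two subtrees available in step $j$ have at most $N_{j-1}$ leaves in total, so $\Ex N_j\le\frac{15}{16}\Ex N_{j-1}$ for $1\le j\le k$. For large $n$, the probability of at least $k$ reading steps is therefore at most
\[
\Ex N_k\le2^{\gamma n}\big(\tfrac{15}{16}\big)^k\le\varepsilon .
\]
Call a pair $(I,J)$ of $\ell$-element sets \emph{short} if the procedure of $T_I$ makes fewer than $k$ reading steps on $\sigma(J,\omega)$. By averaging over $I$, we can fix $\omega$ so that at least a fraction $1-\varepsilon$ of the pairs in $\mathcal D_0$ is short. From now on we write $\sigma_J=\sigma(J,\omega)$.

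\emph{Step 2: a factorization.} For each $J$, fix a point of $P$ that projects to $z(\sigma_J)$. Let $g_1(J),\dots,g_s(J)\ge0$ be its slacks in the inequalities of $P$, and put $g_0(J)=1$. Let $\lambda$ be a leaf of $T_I$ with $P\cap H_\lambda\ne\emptyset$. By the affine form of Farkas' lemma, the difference between $f_I^*+\delta$ and the linearized objective is a nonnegative combination of the constant one, the slacks of $P$ and the slacks of the branching inequalities, plus a combination of the equations of $P$. The branching inequalities are tight at every binary point of $H_\lambda$. By~\eqref{slack}, we obtain numbers $\mu_{I,\lambda,h}\ge0$ such that
\begin{equation}\label{farkas}
\delta+\frac{(|I\cap J|-1)(|I\cap J|-2)}{2}=\sum_{h=0}^s\mu_{I,\lambda,h}\,g_h(J)\qquad\text{whenever }z(\sigma_J)\in H_\lambda .
\end{equation}
Let $M(I,J)$ be the left-hand side of~\eqref{farkas} if $(I,J)$ is short, and zero otherwise.

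For each assignment $\rho$ of states to at most $2k$ indices and each $h\in\{0,\dots,s\}$, define two nonnegative functions. If $\rho$ is a final assignment of $T_I$ that is reached with fewer than $k$ reading steps and ends at the leaf $\lambda$, let $\phi_{\rho,h}(I)=\mu_{I,\lambda,h}$. Otherwise let $\phi_{\rho,h}(I)=0$. Let $\psi_{\rho,h}(J)=g_h(J)$ if $\sigma_J$ extends $\rho$, and $\psi_{\rho,h}(J)=0$ otherwise. Each $\sigma_J$ extends exactly one final assignment of $T_I$. Hence
\begin{equation}\label{fact}
M(I,J)=\sum_{\rho,h}\phi_{\rho,h}(I)\,\psi_{\rho,h}(J),
\end{equation}
and this sum has at most $(s+1)2^{\kappa n/2}$ terms.

\emph{Step 3: the contradiction.} On $\mathcal D_0$, we have $M=1+\delta$ for short pairs and $M=0$ for the others. On $\mathcal D_1$, we have $M\le\delta$. By Step~1,
\[
(1-\varepsilon)\,\Ex_0M-\Ex_1M\ge(1-\varepsilon)^2(1+\delta)-\delta\ge(1-2\varepsilon)(1+\delta)-\delta=\tfrac12 .
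\]
Each term of~\eqref{fact} is at most $1+\delta$ on $\mathcal D_0\cup\mathcal D_1$. Applying Lemma~\ref{l:raz} to each term and summing, we get
\[
\tfrac12\le(1+\delta)(2^{\gamma n}+1)\,2^{-\kappa n/2}.
\]
Since $\gamma<\kappa/2$, this fails for large $n$.
\end{proof}

We do not know whether Proposition~\ref{p:lp} extends to arbitrary semidefinite relaxations. For the sum-of-squares hierarchy, with no tolerance, the single objective $f_{[n]}$ is already hard. The degree estimate in the proof follows the argument of Kaniewski, Lee and de Wolf~\cite{KLW}.

\begin{proposition}\label{p:sos}
Let $D\ge1$. Consider an original tree for $G_n$ such that, for every leaf $\lambda$, the function $f_{[n]}^*-f_{[n]}$ agrees on $\MS_{G_n}\cap H_\lambda$ with a sum of squares of polynomials of degree at most $D$ in the node variables. Then the tree has at least $2^{n/2-16D^2}$ leaves.
\end{proposition}

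\begin{proof}
Let the tree have $N$ leaves. Run the reading procedure, and in each reading step choose states in $\{10,01\}$ that lead to a child with at most half of the remaining leaves. This is possible by Lemma~\ref{l:mask}. The final assignment does not use the state $11$ and leaves $k\ge n-2\log_2N$ indices unassigned. It suffices to show that $k\le32D^2$, so we may assume $k\ge3$.

For $y\in\{0,1\}^k$, set $a_i=1$ and $b_i=y_i$ at the unassigned indices. The resulting points $z(\sigma)$ lie in one leaf, and by~\eqref{points} their node variables are polynomials of degree at most two in $y$. Writing $|y|=\sum_iy_i$, we obtain from~\eqref{slack} polynomials $p_h$ of degree at most $2D$ with
\[
\tfrac12(|y|-1)(|y|-2)=\sum_hp_h(y)^2,\qquad\forall y\in\{0,1\}^k .
\]
For $t=0,\dots,k$, the average of $p_h$ over the points with $|y|=t$ is given by a univariate polynomial $q_h(t)$ of degree at most $2D$. Each $p_h$ vanishes when $|y|\in\{1,2\}$, so $q_h(1)=q_h(2)=0$. Consequently,
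\[
Q(t)=\frac{2\sum_hq_h(t)^2}{(t-1)(t-2)}
\]
is a polynomial of degree at most $4D$ with $Q(1)=Q(2)=0$. Also $Q(0)=1$, and the Cauchy--Schwarz inequality gives $0\le Q(t)\le1$ for $t=3,\dots,k$. By the mean value theorem, $|Q'|\ge1$ somewhere in $[0,1]$. A polynomial with values in $[0,1]$ at $0,1,\dots,k$, whose derivative has absolute value at least one somewhere in $[0,k]$, has degree at least $\sqrt{k/2}$. This is the theorem of Ehlich--Zeller and Rivlin--Cheney, as stated in~\cite{NS}. Hence $k\le32D^2$.
\end{proof}

Finally, an exponential gap also occurs in the opposite direction. Thus RMC trees and original trees over $\EF_G$ are incomparable, already for cubic problems.

\begin{example}\label{ex2}
Let $f$ be the sum of $n$ disjoint copies of $2x_1x_2x_3-x_1x_2-x_1x_3$. In $\EF_G$, the variable of the cubic monomial is at most that of either quadratic monomial, so $f^*=0$ is proved without branching. Now take any RMC tree that proves $f^*$. Setting all variables of each copy to zero, or all to one, gives $2^n$ optimal points. If two of them lie in the same leaf, then no variable of some copy is branched on above that leaf. In this copy, at least one quadratic edge $e$ is not a part in the split of $\{x_1,x_2,x_3\}$. Starting from one of the two points, set $z_e=0$ and all other variables of the copy to $\frac12$. The result satisfies~\eqref{mc}, lies in the leaf and has value $\frac12$, a contradiction. Hence, for every RMC, such a tree has at least $2^n$ leaves.
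\end{example}

\begin{thebibliography}{99}

\bibitem{BCDJ} A.~Basu, M.~Conforti, M.~Di Summa, and H.~Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. \emph{Combinatorica}, 42, 2022.

\bibitem{Bel} P.~Belotti, J.~Lee, L.~Liberti, F.~Margot, and A.~W\"achter. Branching and bounds tightening techniques for non-convex MINLP. \emph{Optimization Methods and Software}, 24, 2009.

\bibitem{BDG} M.~Bodur, S.~Dash, and O.~G\"unl\"uk. Cutting planes from extended LP formulations. \emph{Mathematical Programming}, 161, 2017.

\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research}, 40, 2015.

\bibitem{CD} G.~Cornu\'ejols and Y.~Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. Preprint, 2023.

\bibitem{DK18} A.~Del Pia and A.~Khajavirad. The multilinear polytope for acyclic hypergraphs. \emph{SIAM Journal on Optimization}, 28, 2018.

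\bibitem{DK25} A.~Del Pia and A.~Khajavirad. The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831.

\bibitem{DDMS} S.~S. Dey, Y.~Dubey, M.~Molinaro, and P.~Shah. A theoretical and computational analysis of full strong-branching. \emph{Mathematical Programming}, 205, 2024.

\bibitem{EGM} J.~L. Esteban, N.~Galesi, and J.~Messner. On the complexity of resolution with bounded conjunctions. \emph{Theoretical Computer Science}, 321, 2004.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 62, 2015.

\bibitem{Jer} R.~G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. \emph{Mathematical Programming}, 6, 1974.

\bibitem{KLW} J.~Kaniewski, T.~Lee, and R.~de Wolf. Query complexity in expectation. In \emph{Proceedings of ICALP}, 2015.

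\bibitem{Kha} A.~Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. \emph{Operations Research Letters}, 51, 2023. arXiv:2209.13034.

\bibitem{Lau} M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Mathematics of Operations Research}, 28, 2003.

\bibitem{McC} G.~P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. \emph{Mathematical Programming}, 10, 1976.

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem{Pol} S.~Poljak. A note on stable sets and colorings of graphs. \emph{Commentationes Mathematicae Universitatis Carolinae}, 15, 1974.

\bibitem{PI} P.~Pudl\'ak and R.~Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. In \emph{Proceedings of SODA}, 2000.

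\bibitem{Rag} A.~U. Raghunathan, C.~Cardonha, D.~Bergman, and C.~J. Nohra. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955.

\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106, 1992.

\bibitem{SW} E.~Schutte and M.~Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570.

\bibitem{SA} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.

\end{thebibliography}

\end{document}
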